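# On the Global Optimality Conditions for a Quasiconvex Function: A Proof along One Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enkhbat and Ibaraki characterized the global maximizers of a differentiable quasiconvex function over an arbitrary set, assuming that the gradient does not vanish on the level set of the point being tested. This note proves their theorem in a few lines, with the intermediate value theorem in place of projections and Lagrange multipliers. Their minimality condition for coercive functions with no feasible stationary point is also reproved. For a differentiable convex objective, a compact feasible set and their nonstationarity assumptions, the same device gives short convergence proofs for their algorithms, with a linear rate for the objective values when the steps are exact.

## 1 Introduction

Let $f:R^n\to R$ be quasiconvex and differentiable, and let $D\subset R^n$ be any nonempty set. The subject of this note is the pair of problems

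$$f(x)\longrightarrow\max,\quad x\in D,\tag{1.1}$$

$$f(x)\longrightarrow\min,\quad x\in D.\tag{1.2}$$

First-order conditions for differentiable quasiconvex programs go back to Arrow and Enthoven [1]. For convex $f$, Strekalovsky [10, 11] showed that global optimality in (1.1) can be recognized by imposing a first-order inequality along a whole level set, and Enkhbat [3] turned this test into an algorithm. Hiriart-Urruty and Ledyaev [6] gave a variant for convex $D$ that uses only the feasible part of the level set.

Enkhbat and Ibaraki [5] extended Strekalovsky's test to quasiconvex functions. Their main result, [5, Theorem 2.1], is accompanied by a counterpart for (1.2) and by convergence theorems for the resulting algorithms. A semidefinite version appeared in [4].

The only earlier proof of the full quasiconvex theorem that I know is the one in [5]. It projects a better feasible point onto a sublevel set, applies the Fritz John multiplier rule to the projection problem, and excludes the vanishing of each multiplier in turn. The observation made here is that no special point has to be found. *Every* segment from a worse point to a better feasible point crosses the level set at a point where the test fails, provided the gradient there is nonzero. The two ingredients of this argument are classical and are credited in Remark 1. What is offered here is their use to prove the full theorem, together with the estimates that follow.

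Section 2 proves the main theorem and then treats the maximization algorithms. Section 3 does the same for problem (1.2). No result of the cited papers is used in the proofs.

## 2 QUASICONVEX MAXIMIZATION PROBLEM

### 2.1 Definition and a Basic Property

**Definition 2.1** A function $f:R^n\to R$ is quasiconvex when

$$f(y+t(x-y))\le\max\{f(x),f(y)\}\quad\text{for all }x,y\in R^n,\ t\in[0,1].$$

Differentiability is meant in the usual (Fréchet) sense, so it implies continuity. As in [5], $f'$ is the gradient and

$$E_c(f)=\{y\in R^n\mid f(y)=c\}.$$

**Lemma 2.1** ([1]) If $f$ is quasiconvex and differentiable and $f(x)\le f(y)$, then $\langle f'(y),x-y\rangle\le0$.

**Proof.** For $0<t\le1$ we have $f(y+t(x-y))-f(y)\le0$. Divide by $t$ and let $t\to0$. ■

### 2.2 The Global Maximality Condition

**Theorem 2.1** ([5, Theorem 2.1]) Let $f:R^n\to R$ be quasiconvex and differentiable, let $D\subset R^n$ be arbitrary, and let $z\in D$. If $z$ solves (1.1), then

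$$\langle f'(y),x-y\rangle\le0\quad\text{for all }y\in E_{f(z)}(f)\text{ and }x\in D.\tag{2.1}$$

Conversely, if (2.1) holds and $f'$ does not vanish on $E_{f(z)}(f)$, then $z$ solves (1.1).

**Proof. Necessity.** For such $x$ and $y$ we have $f(x)\le f(z)=f(y)$, so Lemma 2.1 applies.

**Sufficiency.** Suppose that $f(u)>f(z)$ for some $u\in D$. Since $f'(z)\ne0$, there is a $w\in R^n$ with $f(w)<f(z)$. By the intermediate value theorem, some $y$ strictly between $w$ and $u$ satisfies $f(y)=f(z)$.

Put $\ell(x)=\langle f'(y),x-y\rangle$. For small $s>0$, continuity gives $f(w+sf'(y))<f(y)$. Hence, by $f'(y)\ne0$ and Lemma 2.1,

$$\ell(w)<\ell(w+sf'(y))\le0.\tag{2.2}$$

The affine function $\ell$ is negative at $w$ and zero at $y$, so it is positive at $u$. This contradicts (2.1). ■

REMARK **1**. For convex $f$, cutting the level set with a segment is a known argument, which I recall from the work of Strekalovsky [11] and Tsevendorj [12]. In that case $\ell(w)<0$ comes from $\ell(w)\le f(w)-f(y)$. This last inequality can fail for quasiconvex $f$, as $f(x)=x+x^3$, $y=0$, $w=-1$ shows.

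The shift (2.2) that replaces it is the standard way to see that a quasiconvex function is pseudoconvex wherever its gradient is nonzero; see [1, 2] and, for the same computation, the proof of [7, Theorem 2.3]. The geometry is that of the textbook proof that a closed set with nonempty interior is convex if it has a supporting hyperplane at each boundary point [9, Section 1.3]. Lasserre [8] gives a related convexity criterion in terms of gradients.

REMARK **2**. The proof needs no nearest point, auxiliary minimization problem, multiplier rule, separation theorem or case distinction. It therefore works in any real normed space, where nearest points need not exist. The only change is to shift $w$ in (2.2) along any vector $h$ with $\langle f'(y),h\rangle>0$.

**Example 2.1** The assumption on the gradient cannot be dropped. For $f(x)=x^3$ and $D=[0,1]$, the point $z=0$ satisfies (2.1) but is not a maximizer.

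### 2.3 A Preliminary Estimate for Maximization

The proof of the main theorem is complete. The rest of Section 2 applies the same segment to the algorithms of [5]. Here $f:R^n\to R$ is convex and differentiable, so that

$$f(b)-f(a)\ge\langle f'(a),b-a\rangle\quad\text{for all }a,b\in R^n,\tag{2.3}$$

and $D$ is nonempty and compact. Fix a solution $x^*$ of (1.1), write $f^*=f(x^*)$, and define

$$\theta(z)=\sup\{\langle f'(y),x-y\rangle\mid y\in E_{f(z)}(f),\ x\in D\},\quad z\in D.$$

The choice $x=y=z$ gives $\theta(z)\ge0$, and (2.3) gives $\theta(z)\le f^*-f(z)$. The segment supplies a bound in the other direction.

**Lemma 2.2** Let $z\in D$ and $w\in R^n$ satisfy $f(w)<f(z)$, and put $K=\langle f'(x^*),x^*-w\rangle$. Then $K\ge f^*-f(w)>0$ and

$$\theta(z)\ge\frac{f(z)-f(w)}{K}\,\bigl(f^*-f(z)\bigr).$$

**Proof.** The bound on $K$ is (2.3) with $(a,b)=(x^*,w)$. Let $d=x^*-w$. By the intermediate value theorem, $f(y)=f(z)$ for some $y=x^*-td$ with $0\le t<1$. Applying (2.3) with $(a,b)=(x^*,y)$ and with $(a,b)=(y,w)$ gives

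$$t\ge\frac{f^*-f(z)}{K},\qquad \langle f'(y),d\rangle\ge\frac{f(z)-f(w)}{1-t}\ge f(z)-f(w).$$

Multiply these inequalities and use $\theta(z)\ge\langle f'(y),x^*-y\rangle=t\langle f'(y),d\rangle$. ■

### 2.4 The Algorithms and their Convergence

Fix tolerances $\varepsilon_k\ge0$ with $S=\sum_{k\ge0}\varepsilon_k<\infty$. Starting from $x^0\in D$, each step chooses $y^k\in E_{f(x^k)}(f)$ and $x^{k+1}\in D$ such that

$$\langle f'(y^k),x^{k+1}-y^k\rangle\ge\theta(x^k)-\varepsilon_k.\tag{2.4}$$

Algorithm MAX of [5] makes such steps with $\varepsilon_k=0$, and Algorithm $\epsilon$-MAX makes them with $\varepsilon_k>0$. A step always exists if $\varepsilon_k>0$. An exact step exists if $f$ is strongly convex and continuously differentiable, as assumed in [5], because the level sets are then compact.

**Theorem 2.2** Let $f$ be convex and differentiable, let $D$ be compact, and let $x^0\in D$ satisfy $f(x^0)-S>\inf_{R^n}f$. Then there is a $q\in(0,1]$ such that, for any iterates satisfying (2.4), the errors $e_k=f^*-f(x^k)$ obey

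$$q\,e_k\le\theta(x^k),\qquad e_{k+1}\le(1-q)e_k+\varepsilon_k.\tag{2.5}$$

If the sequence $\{x^k\}$ is infinite, then $f(x^k)\to f^*$ and all its accumulation points solve (1.1).

**Proof.** Take $w$ with $f(w)<f(x^0)-S$, and let $q=(f(x^0)-S-f(w))/K$ with $K$ as in Lemma 2.2. Then $0<q\le1$. By (2.3) and (2.4),

$$e_k-e_{k+1}=f(x^{k+1})-f(y^k)\ge\theta(x^k)-\varepsilon_k.\tag{2.6}$$

Since $\theta\ge0$, this gives $f(x^k)\ge f(x^0)-S$ for every $k$. Lemma 2.2 now yields the first inequality in (2.5), and (2.6) yields the second.

Summing the second inequality gives $q\sum_k e_k\le e_0+S$, so $e_k\to0$. The last assertion follows because $f$ is continuous and $D$ is closed. ■

REMARK **3**. When $S=0$, the assumption on $x^0$ says exactly that $f'(x^0)\ne0$, and (2.5) gives $e_k\le(1-q)^ke_0$. When $S>0$, it is the starting assumption of [5, Theorem 2.12]. Thus Theorem 2.2 contains the convergence statements of [5, Theorems 2.8 and 2.12], without strong convexity and without the auxiliary Theorems 2.6 and 2.9–2.11 of that paper.

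The stopping tests of [5] imply $\theta(x^k)\le\varepsilon$, where $\varepsilon$ is the prescribed accuracy ($\varepsilon=0$ for MAX). By (2.5), a run that stops has error at most $\varepsilon/q$.

## 3 QUASICONVEX MINIMIZATION PROBLEM

### 3.1 The Global Minimality Condition

**Theorem 3.1** (cf. [5, Theorem 3.1]) Let $f:R^n\to R$ be quasiconvex and differentiable, let $D\subset R^n$ be arbitrary, and let $z\in D$. If $z$ solves (1.2), then

$$\langle f'(x),x-y\rangle\ge0\quad\text{for all }y\in E_{f(z)}(f)\text{ and }x\in D.\tag{3.1}$$

Conversely, if (3.1) holds, $f(x)\to+\infty$ as $\|x\|\to\infty$, and $f'$ does not vanish on $D$, then $z$ solves (1.2).

**Proof. Necessity.** Here $f(y)=f(z)\le f(x)$. Apply Lemma 2.1 with $x$ and $y$ interchanged.

**Sufficiency.** Suppose that $f(u)<f(z)$ for some $u\in D$. Since $f(u+tf'(u))\to+\infty$ as $t\to\infty$, some $y=u+tf'(u)$ with $t>0$ satisfies $f(y)=f(z)$. Then $\langle f'(u),u-y\rangle=-t\|f'(u)\|^2<0$, contrary to (3.1). ■

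REMARK **4**. The ray in this proof is the one used in [5]. The only simplification is to omit the argument that $f$ increases along it, which is not needed. Accordingly, continuity of $f'$ is not required, and the hypothesis of [5] that $f'(x+\alpha f'(x))\ne0$ for all $x\in D$ and $\alpha\ge0$ is used only for $\alpha=0$.

### 3.2 A Preliminary Estimate for Minimization

From now on $f:R^n\to R$ is convex and differentiable, $D$ is nonempty and compact, and $f'$ does not vanish on $D$. Fix a solution $x_*$ of (1.2), write $f_*=f(x_*)$, and define

$$\psi(z)=\inf\{\langle f'(x),x-y\rangle\mid y\in E_{f(z)}(f),\ x\in D\},\quad z\in D.$$

This is finite, since (2.3) gives $-\psi(z)\le f(z)-f_*$.

**Lemma 3.1** There is a $q\in(0,1]$ such that $-\psi(z)\ge q\,(f(z)-f_*)$ for all $z\in D$.

**Proof.** Let $g=f'(x_*)\ne0$. By (2.3), $f(x_*+Tg)\ge f_*+T\|g\|^2$ for all $T>0$. Fix $T$ so large that $w=x_*+Tg$ satisfies $f(w)>\max_Df$, and put

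$$q=\frac{T\|g\|^2}{f(w)-f_*}\in(0,1].$$

Given $z\in D$, some $y=x_*+t(w-x_*)$ with $0\le t<1$ satisfies $f(y)=f(z)$. Convexity gives $f(z)-f_*\le t(f(w)-f_*)$. Therefore

$$-\psi(z)\ge\langle g,y-x_*\rangle=tT\|g\|^2=qt\,(f(w)-f_*)\ge q\,(f(z)-f_*).\qquad■$$

### 3.3 The Algorithms and their Convergence

Starting from $x^0\in D$, Algorithms MIN and $\epsilon$-MIN of [5] choose $y^k\in E_{f(x^k)}(f)$ and $x^{k+1}\in D$ such that

$$\langle f'(x^{k+1}),x^{k+1}-y^k\rangle\le\psi(x^k)+\varepsilon_k,\tag{3.2}$$

with $\varepsilon_k=0$ and $\varepsilon_k>0$, respectively. Such steps exist under the same conditions as in Section 2.4.

**Theorem 3.2** Let $f$ be convex and differentiable, with $f'\ne0$ on the nonempty compact set $D$. Let $\varepsilon_k\ge0$ and $S=\sum_k\varepsilon_k<\infty$, and take $q$ from Lemma 3.1. For any iterates satisfying (3.2), the errors $e_k=f(x^k)-f_*$ obey

$$e_{k+1}\le(1-q)e_k+\varepsilon_k.$$

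If the sequence $\{x^k\}$ is infinite, then $f(x^k)\to f_*$ and all its accumulation points solve (1.2).

**Proof.** By (2.3), (3.2) and Lemma 3.1,

$$e_k-e_{k+1}=f(y^k)-f(x^{k+1})\ge\langle f'(x^{k+1}),y^k-x^{k+1}\rangle\ge-\psi(x^k)-\varepsilon_k\ge qe_k-\varepsilon_k.$$

Summing gives $q\sum_ke_k\le e_0+S$, so $e_k\to0$. The last assertion follows because $f$ is continuous and $D$ is closed. ■

REMARK **5**. This contains the convergence statements of [5, Theorems 3.7 and 3.10]. The ray from $x_*$ already appears in the proof of the former, and Lemma 3.1 turns the argument by contradiction given there into a direct estimate. The stopping tests of [5] imply $-\psi(x^k)\le\varepsilon$, with $\varepsilon=0$ for MIN, so a run that stops has error at most $\varepsilon/q$.

## Conclusion

The maximality theorem of Enkhbat and Ibaraki follows, under its original hypotheses, from one difference quotient and one use of the intermediate value theorem. For a convex objective and a compact feasible set, under the assumptions of Theorems 2.2 and 3.2, a single segment also shows that each exact step of their algorithms removes at least a fixed fraction of the remaining error. These estimates count iterations only. The subproblem solved at each step is still a global one and may be hard.
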